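# The Sample Complexity of Identity Testing, Including the Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identity testing asks whether a sample comes from a known distribution on $m$ points or from one that is $\epsilon$-far from it. Its worst-case sample complexity has been known only up to constant factors. We determine it up to a factor $1+o(1)$, as $m\to\infty$ and $\epsilon\to0$, at every confidence level and over all tests. In this limit the uniform distribution is the hardest null hypothesis. For every fixed $\epsilon$ this is false at some confidence levels. We also find the sharp sample complexity of individual null hypotheses whose bins are neither too heavy nor too light, which gives the constant in the $2/3$-norm bound of Valiant and Valiant.

## 1 INTRODUCTION

Identity testing is the task of deciding from data whether a proposed discrete model is correct. We know a distribution $q$ on $m$ bins and observe independent draws from an unknown $p$. We must accept if $p=q$ and reject if the total variation distance is at least $\epsilon$, with error probability at most $\delta$ in both cases. The task is a basic step in model validation, and it requires far fewer samples than learning $p$.

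Following Batu et al. (2001) and Paninski (2008), Diakonikolas et al. (2018) showed that the worst-case number of samples is
$$\Theta\Big(\big(\sqrt{m\log(1/\delta)}+\log(1/\delta)\big)/\epsilon^2\Big).$$
Valiant and Valiant (2017) bounded the cost of an individual $q$ through a truncated $2/3$-norm. Both results leave the constants open, and Gupta and Price (2022) showed that constants decide which tests work best.

Explicit constants are known mainly for uniform $q$. Gupta and Price achieve $(1+o(1))\sqrt{m\log(1/\delta)}/\epsilon^2$ in the regime where this term dominates. Huang and Meyn (2013) find error exponents for samples much smaller than $m$, and Kipnis (2026) surveys the limiting risk at constant confidence. For general $q$, Dang et al. (2023) compute a test by optimizing its Chernoff bounds, and show that it is optimal to the extent that those bounds are tight. To our knowledge, neither the worst-case constant nor the hardest null at this precision has been determined.

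This paper settles both questions for large alphabets and small distances. Section 2 fixes notation and Section 3 states the results. Section 4 develops the tools, Section 5 contains the proofs, and Section 6 compares the results with earlier bounds.

## 2 PRELIMINARIES

Let $d(p,q)=\frac12\sum_i|p_i-q_i|$. We write $n^*(q,\epsilon,\delta)$ for the least sample size at which some possibly randomized test errs with probability at most $\delta$, both under $q$ and under every $p$ with $d(p,q)\ge\epsilon$. The uniform distribution on $m$ bins is $U_m$. The largest and smallest entries of $q$ are $q_{\max}$ and $q_{\min}$, and
$$S=\sum_iq_i^{2/3},\qquad \|q\|_{2/3}=S^{3/2}.$$

Let $Z$ be standard normal and $\bar\Phi(z)=\mathbb P(Z>z)$. Throughout, $0<\delta\le1/3$, and we define $z_\delta$ and $L$ by
$$\bar\Phi(z_\delta)=\delta,\qquad L=z_\delta^2/2.$$
Thus $L\asymp\log(1/\delta)$, and $L\sim\log(1/\delta)$ as $\delta\to0$. Here $\sim$ means that the ratio tends to one, $\asymp$ means equality up to absolute constants, and $C$ denotes an absolute constant. Limits are taken along arbitrary sequences of problems.

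In the *Poisson model* we observe independent counts $K_i\sim\mathrm{Poi}(\mu_i)$. Listed in random order, these observations form an i.i.d. sample from $\mu/\sum_i\mu_i$ of length $\mathrm{Poi}(\sum_i\mu_i)$.

We use the following result (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.3.1).

**Theorem [Gärtner–Ellis, Varadhan].** Let $R_j$ be random vectors in $\mathbb R^2$ and let $s_j\to\infty$. Suppose that $s_j^{-1}\log\mathbb Ee^{s_j\langle b,R_j\rangle}\to\Lambda(b)$ for all $b$, with $\Lambda$ finite and differentiable. If $f$ is continuous and $\mathbb Ee^{2s_jf(R_j)}\le e^{O(s_j)}$, then $s_j^{-1}\log\mathbb Ee^{s_jf(R_j)}\to\sup(f-\Lambda^*)$, where $\Lambda^*$ is the convex conjugate of $\Lambda$.

## 3 MOTIVATIONS AND MAIN RESULTS

### 3.1 The Obstacles and Our Approach

The first obstacle is that bins have different sizes. Goldreich (2016) makes them equal, at the price of $6m$ bins and distance $\epsilon/3$. We only split the very heavy bins and pad the very light ones, which costs a factor $1+o(1)$. A convexity argument then shows that the remaining differences in size cannot make the problem harder. Splitting heavy bins was used by Khanloo and Haffari (2015) for the missing mass and by Diakonikolas and Kane (2016) for testing. Padding is a step of Goldreich's reduction.

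The second obstacle is that a test must have the right tail under every alternative, including those that put all their deviation in a few bins. At high confidence we score each bin by the likelihood ratio of a two-point mixture, as Ingster and Suslina (2003) do for Gaussian data and Dang et al. (2023) do for counts. We compare this score with its Gaussian counterpart uniformly in the expected count. A second convexity argument extends the comparison to all alternatives.

### 3.2 Main Results

For $\alpha\in[0,1]$ and $s,y\ge0$, define
$$\psi_\alpha(s)=-\log\mathbb E\Big[\big(e^{-s/2}\cosh(\sqrt s\,Z)\big)^\alpha\Big],\qquad \Psi(s)=\max_\alpha\psi_\alpha(s),$$
$$\mathcal E_q(y)=\min\Big\{\max_\alpha\sum_i\psi_\alpha(s_i)\ :\ s_i\ge0,\ \sum_i\sqrt{q_is_i}\ge\sqrt y\Big\}.\tag{1}$$
The function $\Psi$ is the Chernoff information between $N(0,1)$ and the equal mixture of $N(\pm\sqrt s,1)$. We show below that $\Psi$ and $\mathcal E_q$ are increasing bijections of $[0,\infty)$.

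**Theorem 1.** If $m\to\infty$ and $\epsilon\to0$, and $\delta\in(0,1/3]$ varies arbitrarily, then
$$\sup_q n^*(q,\epsilon,\delta)\ \sim\ n^*(U_m,\epsilon,\delta)\ \sim\ \frac{m}{4\epsilon^2}\,\Psi^{-1}\Big(\frac{z_\delta^2}{2m}\Big).$$
The supremum is over all distributions on $m$ bins.

**Theorem 2.** Suppose that
$$q_{\max}\to0\qquad\text{and}\qquad \epsilon\big/\big(q_{\min}^{1/3}S\big)\to0,\tag{2}$$
and let $\delta\in(0,1/3]$ vary arbitrarily. Then $n^*(q,\epsilon,\delta)\sim\mathcal E_q^{-1}(L)/(4\epsilon^2)$.

**Theorem 3.** For every fixed $\epsilon\in(0,1)$ there are $c,\kappa>0$ such that, for all large odd $m$,
$$\sup_q n^*(q,\epsilon,e^{-cm})\ge(1+\kappa)\,n^*(U_m,\epsilon,e^{-cm}).$$

**Corollary 1.** The quantities in Theorem 1 are asymptotic to
$$\frac{z_\delta\sqrt m}{\sqrt2\,\epsilon^2}\quad\text{if }\log(1/\delta)=o(m),\qquad\qquad \frac{2\log(1/\delta)}{\epsilon^2}\quad\text{if }m=o(\log(1/\delta)).$$
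Under (2), if $\log(1/\delta)=o(S/q_{\max}^{2/3})$, and in particular if $\delta$ is fixed, then
$$n^*(q,\epsilon,\delta)\sim\frac{z_\delta\,\|q\|_{2/3}}{\sqrt2\,\epsilon^2}.$$

For example, a Zipf law $q_i\propto i^{-a}$ with fixed $0\le a<1$ satisfies (2) whenever $m\to\infty$ and $\epsilon\to0$. It has $\|q\|_{2/3}\sim(1-a)(1-2a/3)^{-3/2}\sqrt m$.

## 4 CONVEXITY AND POISSON–GAUSSIAN COMPARISON

We write $\beta=1-\alpha$ and $\omega(s)=\min(s,s^2)$.

### 4.1 The Gaussian Exponent

Let $Q_{\alpha,s}$ be the law on $(0,\infty)$ with density proportional to $e^{-u^2/(2s)}\cosh^\alpha u$. Let $v_\alpha(s)$ be the mean of $\tanh^2u$ under this law.

**Lemma 1 [Convexity].** The following hold uniformly in $\alpha\in[0,1]$.

(a) We have $\psi_\alpha'=\alpha\beta v_\alpha/2$. The function $v_\alpha$ is increasing, with $v_\alpha(s)\sim s$ as $s\to0$ and $v_\alpha(s)\to1$ as $s\to\infty$. Hence $\psi_\alpha$ is convex, $v_\alpha(s)\asymp\min(s,1)$, and $\psi_\alpha(s)\asymp s\psi'_\alpha(s)\asymp\alpha\beta\,\omega(s)$.

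(b) We have $-C\omega(s)\le\partial_\alpha^2\psi_\alpha(s)\le0$.

*Proof.* (a) The derivative follows from $\frac{d}{ds}\mathbb Ef(\sqrt sZ)=\frac12\mathbb Ef''(\sqrt sZ)$ and
$$(\cosh^\alpha)''=(\alpha-\alpha\beta\tanh^2)\cosh^\alpha.$$
The family $Q_{\alpha,s}$ has monotone likelihood ratio in each parameter. So $v_\alpha$ increases in $s$, and $v_0\le v_\alpha\le v_1$. The laws $Q_{0,s}$ and $Q_{1,s}$ are those of $|\sqrt sZ|$ and $|\sqrt sZ+s|$, which gives both limits.

(b) The quantity $-\partial_\alpha^2\psi_\alpha(s)$ is the variance of $\log\cosh u$ under $Q_{\alpha,s}$. For $s\le1$, it is at most $\frac14\mathbb E(\sqrt sZ+s)^4=O(s^2)$. For $s\ge1$, the bounds $e^u/2\le\cosh u\le e^u$ show that the density of $Q_{\alpha,s}$ is at most four times that of $N(\alpha s,s)$. They also give $|\log\cosh u-u|\le\log2$. The variance is therefore $O(s)$. ∎

By (a), $\psi_\alpha(s)\le s\psi_\alpha'(s)\le C\psi_\alpha(s)$. Rescaling the variables in (1) gives
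$$t\,\mathcal E_q(y)\le\mathcal E_q(ty)\le t^C\mathcal E_q(y)\qquad(t\ge1).\tag{3}$$
Since $\mathcal E_q(y)>0$ for $y>0$, it is an increasing bijection. So is $\Psi$, which is the case of one bin. The choice $s_i=yq_i$ also shows that $\mathcal E_q(y)\le y/8$.

### 4.2 A Single Bin

Fix $\lambda>0$ and $0<r\le1/4$, and put $s=\lambda r^2$. We compare two models, indexed by a shift $x$.

* Under $\mathbb E^P_x$, we take $K\sim\mathrm{Poi}(\lambda(1+xr))$ and $\ell^\pm=e^{\mp\lambda r}(1\pm r)^K$.
* Under $\mathbb E^G_x$, we take $Y\sim N(xs,s)$ and $\ell^\pm=e^{\pm Y-s/2}$.

In both models, $\ell^\pm$ is the likelihood ratio of $x=\pm1$ to $x=0$. Put $\ell=(\ell^++\ell^-)/2$. In the Gaussian model $\ell^\pm=(1\pm\tanh Y)\ell$, so symmetry gives
$$\mathbb E^G_{\pm1}\,\ell^{-\beta}=\mathbb E_0^G\,\ell^\alpha=e^{-\psi_\alpha(s)}.\tag{4}$$

**Lemma 2 [Comparison].** As $r\to0$, uniformly over $\lambda>0$, $|x|\le2$ and $|a|\le1$,
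$$\log\mathbb E^P_x\ell^a=\log\mathbb E^G_x\ell^a+o(\omega(s)).$$
If also $s\to0$, then $\mathbb E_x^P(\ell-1)^2\sim s^2/2$ and $\mathbb E_x^P(\ell-1)^4=o(s^2)$.

*Proof.* The Poisson generating function gives $\mathbb E^P_x(\ell^+)^b(\ell^-)^c=e^{sP_{b,c}(r,x)}$, where
$$P_{b,c}(r,x)=r^{-2}\Big[(1+xr)\big((1+r)^b(1-r)^c-1\big)-(b-c)r\Big].$$
This extends continuously to
$$P_{b,c}(0,x)=x(b-c)+\tfrac12\big((b-c)^2-b-c\big),$$
and the formula with $r=0$ is exactly the Gaussian moment. It suffices to treat sequences along which $r\to0$, both $x$ and $a$ converge, and $s\to s_0\in[0,\infty]$.

*Case $0<s_0<\infty$.* The moment generating functions of $(\log\ell^+,\log\ell^-)$ have the same finite limit in both models. Hence the laws have the same limit, and $\mathbb E\ell^{\pm2}$ stays bounded. By uniform integrability, $\mathbb E\ell^a$ has the same positive limit in both models.

*Case $s_0=\infty$.* Put $R=(\log\ell^+,\log\ell^-)/s$, so that $\log\ell=s\max(R_1,R_2)+O(1)$. Apply the theorem of Section 2 with $f(R)=a\max(R_1,R_2)$. Its hypotheses follow from the moment formula. For every fixed real $a$, it gives the same finite limit of $s^{-1}\log\mathbb E\ell^a$ in both models. Convexity in $a$ makes the convergence locally uniform.

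*Case $s_0=0$.* The following computation covers both models. Put $D=\ell-1$ and $s'=s(1+xr)$. The moment formula gives
$$\mathbb E\ell=\cosh(xs),\qquad\mathbb E\ell^2=\tfrac12\big(e^{s'}\cosh(2xs)+e^{-s'}\big).$$
Therefore $\mathbb ED=x^2s^2/2+o(s^2)$ and $\mathbb ED^2=s^2/2+o(s^2)$.

For nonnegative integers $b,c$, the function $P_{b,c}$ is a polynomial. Hence
$$\mathbb ED^4=A_0+A_1s+A_2s^2+O(s^3),$$
where the $A_j$ are polynomials in $(r,x)$ and the remainder is uniform. For fixed $r>0$ and $\lambda\to0$, we have $D=O(\lambda)$ on $\{K\le1\}$, and $\{K\ge2\}$ contributes $O(\lambda^2)$ to $\mathbb ED^4$. So $A_0$ and $A_1$ vanish identically. In the Gaussian model $\mathbb ED^4=O(s^4)$, so $A_2$ vanishes at $r=0$. It follows that $\mathbb ED^4=O(rs^2+s^3)=o(s^2)$, and Cauchy–Schwarz gives $\mathbb E|D|^3=o(s^2)$.

By Taylor's theorem,
$$\big|\ell^a-1-aD-\tfrac12a(a-1)D^2\big|\le C|D|^3+\ell^{-1}\mathbf 1\{\ell<1/2\}.$$
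In the Gaussian model the last term vanishes for small $s$. In the Poisson model, $\ell\ge\sqrt{\ell^+\ell^-}\ge e^{-r^2K}$. Take $t=4\log(1/s)$ and use $e^{ur^2}-1\le4r^2e^{u/4}$ for $u\ge0$. The last term then has mean at most
$$2^{-t}\,\mathbb Ee^{(1+t)r^2K}\le2^{-t}\exp\big(4s'e^{(1+t)/4}\big)=O(s^{4\log2})=o(s^2).$$
In both models, therefore, $\log\mathbb E\ell^a=\frac14s^2\big(2ax^2+a(a-1)\big)+o(s^2)$. ∎

**Lemma 3 [Envelope].** Let $\alpha$ range over a compact subset of $(0,1)$, and put $\gamma=\beta s\,v_\alpha(s)$. There is $\xi=\xi(r)$, tending to zero with $r$, such that for all $\lambda>0$ and all $x\ge-1/r$,
$$-\log\mathbb E_x^P\ell^{-\beta}\ \ge\ \psi_\alpha(s)+\gamma\big((1-\xi)|x|-(1+\xi)\big).$$

*Proof.* Call the left side $g(x)$. We first show that $g$ is convex. The sequence $\ell(k)$ is a sum of geometric sequences, so $a_k=\ell(k)^{-\beta}$ is log-concave. Let $A(\mu)=\sum_ka_k\mu^k/k!$. Then $A'/A$ is the mean of the nonincreasing sequence $a_{k+1}/a_k$ under the law proportional to $a_k\mu^k/k!$. This law increases stochastically with $\mu$, so $\log A$ is concave. Since $g(x)=\mu-\log A(\mu)$ with $\mu=\lambda(1+xr)$, the function $g$ is convex.

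The function $G(x)=-\log\mathbb E^G_x\ell^{-\beta}$ is even. It is convex on $[-2,2]$, because by Lemma 2 it is the limit of $g$ as $r\to0$ with $s$ fixed. By (4), $G(1)=\psi_\alpha(s)$, and
$$G'(1)=\beta s\,\frac{\mathbb E_0^G[\ell^\alpha(1+\tanh Y)\tanh Y]}{\mathbb E_0^G\ell^\alpha}=\gamma.$$
Thus $G(x)\ge H(x):=\psi_\alpha(s)+\gamma(|x|-1)$ on $[-2,2]$, with equality at $\pm1$.

Let $\nu=\sup_{|x|\le2}|g(x)-G(x)|$. By Lemmas 1 and 2, $\nu=o(\gamma)$ uniformly. On $[-2,2]$ we have $g\ge H-\nu$. For $x>2$, convexity gives
$$g(x)\ge g(2)+(x-2)\big(g(2)-g(1)\big)\ge H(x)-(2x-3)\nu.$$
The same argument applies for $x<-2$. So $g(x)\ge H(x)-2\nu(1+|x|)$ everywhere. ∎

### 4.3 Allocating the Distance among Bins

**Lemma 4 [Allocation].** Let $q_{\min}>0$ and $n,\epsilon'>0$. Put $y=4n\epsilon'^2$ and $\mathcal E=\mathcal E_q(y)$. Problem (1) has a saddle point $(\alpha,s)$. With $r_i=\sqrt{s_i/(nq_i)}$, it satisfies the following.

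(a) $\alpha\beta\asymp1$ and $\sum_i\omega(s_i)\asymp\mathcal E$.

(b) $\sum_iq_ir_i=2\epsilon'$, and $s_iv_\alpha(s_i)$ is proportional to $q_ir_i$.

(c) $\max_iq_ir_i\le2\epsilon'q_{\max}$ and $r_{\max}\le C\epsilon'/(q_{\min}^{1/3}S)$.

(d) If $\mathcal E\,q_{\max}^{2/3}/S\to0$, then $s_{\max}\to0$ and $16\,\mathcal E\sim\sum_is_i^2\sim y^2/S^3$.

*Proof.* The objective is continuous, concave in $\alpha$, and convex and nondecreasing in $s$. The feasible set is convex, and truncating $s_i$ at $y/q_i$ preserves feasibility. The minimax theorem on compact convex sets therefore gives a saddle point. Part (a) follows from Lemma 1(a) by comparing $\alpha$ with $1/2$.

The constraint is active at the minimum. Lagrange's condition in the variables $\sqrt{s_i}$ reads
$$s_i\,v_\alpha(s_i)^2=\theta q_i\tag{5}$$
for some $\theta>0$. This proves (b).

By (5), $s_i$ and $q_ir_i$ increase with $q_i$, while $r_i$ decreases. The heaviest bin thus has $r_i\le\sum_jq_jr_j=2\epsilon'$, which is the first claim in (c). Also by (5),
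$$(r_iq_i^{1/3})^6=\theta n^{-3}\big(s_i/v_\alpha(s_i)\big)^2\asymp\theta n^{-3}\max(1,s_i)^2.$$
Comparison with the lightest bin gives $r_{\max}q_{\min}^{1/3}\le Cr_iq_i^{1/3}$ for every $i$. Multiplying by $q_i^{2/3}$ and summing proves the second claim.

For (d), note that
$$\omega(s_i)\asymp s_iv_\alpha(s_i)=(\theta q_i)^{2/3}\big(s_i/v_\alpha(s_i)\big)^{1/3}.$$
Hence $\theta^{2/3}S\le C\mathcal E$, and the hypothesis gives $\theta q_{\max}\to0$. By (5), $s_{\max}\to0$ and $s_i\sim(\theta q_i)^{1/3}$ uniformly in $i$. The constraint then forces $s_i\sim yq_i^{1/3}/S^2$. Finally, $\psi_\alpha(s_i)=(1+o(1))\alpha\beta s_i^2/4$ uniformly over $\alpha\in[0,1]$, and the maximum of $\alpha\beta$ is $1/4$. ∎

Since $S\ge q_{\max}^{-1/3}$, part (d) applies whenever $\mathcal E$ is bounded and $q_{\max}\to0$.

## 5 PROOF OF THE MAIN RESULTS

We first deduce Theorem 1 from Theorem 2.

### 5.1 Proof of Theorem 1: The Hardest Null

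By Cauchy–Schwarz, every feasible point of (1) has $\sum_is_i\ge y$. Convexity of $\psi_\alpha$ then gives
$$\mathcal E_q(y)\ge m\Psi(y/m).\tag{6}$$
For $U_m$ the point $s_i=y/m$ is feasible, so equality holds. Moreover, $U_m$ satisfies (2), so Theorem 2 gives the formula for $n^*(U_m,\epsilon,\delta)$.

Now let $q$ be arbitrary, and transform each observation in two steps.

1. *Splitting.* Divide bin $i$ into $\lfloor q_i\sqrt m\rfloor+1$ parts, and send an observation in bin $i$ to a uniformly random part. This preserves distances. It leaves $m'\le m+\sqrt m$ bins, each of null mass at most $m^{-1/2}$.
2. *Padding.* With probability $\sqrt\epsilon$, replace the observation by a draw from $U_{m'}$. This multiplies distances by $1-\sqrt\epsilon$.

The new null $\tilde q$ satisfies (2), because $\tilde q_{\max}\to0$ and
$$\tilde q_{\min}^{1/3}\sum_i\tilde q_i^{2/3}\ge m'\tilde q_{\min}\ge\sqrt\epsilon.$$
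By Theorem 2 and (6),
$$n^*(q,\epsilon,\delta)\le n^*\big(\tilde q,(1-\sqrt\epsilon)\epsilon,\delta\big)\le(1+o(1))\frac{m'}{4\epsilon^2}\Psi^{-1}(L/m').$$
Since $m'\ge m$ and $m'\sim m$, the theorem follows. ∎

Corollary 1 follows from Lemma 4(d) and from two limits supplied by Lemma 1: $\Psi(s)\sim s^2/16$ as $s\to0$, and $\Psi(s)\sim s/8$ as $s\to\infty$.

### 5.2 Proof of Theorem 2: Upper Bound

Put $n_0=\mathcal E_q^{-1}(L)/(4\epsilon^2)$. Since $q_{\min}^{1/3}S\le1$, condition (2) implies $\epsilon\to0$. As $n_0\ge2L/\epsilon^2$, we get
$$n_0/\log(1/\delta)\to\infty.\tag{7}$$
By passing to subsequences, here and in Section 5.3, we may assume that either $\delta\to0$ or $\delta\to\delta_0>0$.

Fix $\eta\in(0,1/2)$, and apply Lemma 4 with
$$\epsilon'=(1-\eta)\epsilon,\qquad n=(1+\eta)n_0/(1-\eta)^2.$$
By (3), $(1+\eta)L\le\mathcal E\le CL$. By (2) and Lemma 4(c), $r_{\max}\to0$.

We work in the Poisson model with means $\mu_i=np_i$, and put $\lambda_i=nq_i$. By (7) and the Poisson tail bound, $\lceil(1+\eta)n\rceil$ samples simulate this model except with probability $o(\delta)$. Since $\eta$ is arbitrary, it suffices to find a Poisson test whose error probability divided by $\delta$ has upper limit below one.

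**Case $\delta\to0$.** Let $\ell_i$ be the ratio $\ell$ of Section 4.2 with parameters $(\lambda_i,r_i)$, and put $T=\sum_i\log\ell_i$. Reject when $T\ge0$. By Lemma 2, (4) and Lemma 4(a),
$$\mathbb P_q(T\ge0)\le\mathbb E_qe^{\alpha T}=e^{-(1+o(1))\mathcal E}.$$

Now let $d(p,q)\ge\epsilon$, and apply Lemma 3 with $x_i=(p_i-q_i)/(q_ir_i)$. By Lemma 4(b), $\gamma_i=\kappa q_ir_i$ for some $\kappa>0$ that does not depend on $i$. Summing over bins gives
$$-\log\mathbb E_pe^{-\beta T}\ge\mathcal E+2\kappa\big((1-\xi)\epsilon-(1+\xi)\epsilon'\big),$$
where $\xi\to0$. The last term is eventually nonnegative, so $\mathbb P_p(T<0)\le e^{-\mathcal E}$. Both errors are $o(\delta)$.

**Case $\delta\to\delta_0>0$.** Here $\mathcal E$ is bounded away from zero and infinity, and Lemma 4(d) gives $V:=y^2/S^3\sim16\,\mathcal E$. Redefine
$$r_i=2\epsilon'q_i^{-1/3}/S,\qquad s_i=\lambda_ir_i^2.$$
Then $\sum_is_i^2=V$, $r_{\max}\to0$ and $s_{\max}\to0$. We use the statistic of Valiant and Valiant,
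$$W=\sum_ir_i^2\big((K_i-\lambda_i)^2-K_i\big),$$
and reject when $W\ge V/2$.

Write $K_i=\Pi_i(\mu_i)$ for independent unit-rate Poisson processes $\Pi_i$. The process $B_i(t)=(\Pi_i(t)-t)^2-\Pi_i(t)$ is a centered martingale, with $\mathbb EB_i(t)^2=2t^2$ and $\mathbb EB_i(t)^4\le C(t^2+t^4)$. Under the null, $W$ equals $W_0=\sum_ir_i^2B_i(\lambda_i)$, which has variance $2V$. The fourth moments of its terms sum to at most $C\sum_is_i^2(r_i^4+s_i^2)\to0$. Lyapunov's theorem gives $W_0/\sqrt{2V}\Rightarrow Z$.

Under an alternative, put $\Delta_i=\mu_i-\lambda_i$. Then $W=W_0+M+R$, where
$$M=\sum_ir_i^2\Delta_i^2,\qquad R=\sum_ir_i^2\big(B_i(\mu_i)-B_i(\lambda_i)+2\Delta_i(K_i-\mu_i)\big).$$
Cauchy–Schwarz gives $M\ge(2n\epsilon')^2/\sum_ir_i^{-2}=V$. The terms of $R$ are independent and centered, so
$$\begin{aligned}\mathbb ER^2&\le\sum_ir_i^4\big(4|\mu_i^2-\lambda_i^2|+8\Delta_i^2\mu_i\big)\\&\le8\sum_ir_i^4\big(\lambda_i|\Delta_i|+\Delta_i^2+\lambda_i\Delta_i^2+|\Delta_i|^3\big)\\&\le8\big(r_{\max}\sqrt{VM}+r_{\max}^2M+s_{\max}M+r_{\max}M^{3/2}\big).\end{aligned}$$
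This is $o(M^2)$ uniformly over alternatives. Hence $W\ge W_0+(1-o(1))V$ with probability $1-o(1)$. Both errors are at most
$$\bar\Phi\big(\sqrt{V/8}\big)+o(1)\le\bar\Phi\big(\sqrt{1+\eta}\,z_\delta\big)+o(1),$$
and the right side has a limit below $\delta_0$. ∎

### 5.3 Proof of Theorem 2: Lower Bound

Fix $\eta\in(0,1/2)$, and apply Lemma 4 with
$$\epsilon'=(1+\eta)\epsilon,\qquad n=(1-\eta)n_0/(1+\eta)^2.$$
Now $L/C\le\mathcal E\le(1-\eta)L$, and again $r_{\max}\to0$. Suppose that, along a subsequence, some test with $\lfloor(1-\eta)n\rfloor$ samples has both errors at most $\delta$. We derive a contradiction using random signs, as in Paninski (2008).

For $\sigma\in\{\pm1\}^m$, let $\mathbb P_\sigma$ be the Poisson model with means $nq_i(1+\sigma_ir_i)$. Let $\mathbb P_0$ have means $nq_i$. The average of $\mathbb P_\sigma$ over all signs has density $e^T$ with respect to $\mathbb P_0$, where $T=\sum_i\log\ell_i$ as before.

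Call $\sigma$ *balanced* if $|\sum_i\sigma_iq_ir_i|\le2\eta\epsilon$. For uniform signs this sum has variance at most $4\epsilon'^2q_{\max}$, by Lemma 4(b,c). So a fraction $1-o(1)$ of the sign vectors is balanced.

For balanced $\sigma$, the normalized vector of means is at distance at least $\epsilon'-\eta\epsilon=\epsilon$ from $q$. The total count has mean $(1+o(1))n$, so by (7) it falls below $(1-\eta)n$ with probability $o(\delta)$. We thus obtain a Poisson test with error at most $\delta'=(1+o(1))\delta$ under $\mathbb P_0$ and under every balanced $\mathbb P_\sigma$.

**Case $\delta\to\delta_0>0$.** We may assume that $8\mathcal E\to\tau^2$, where $0<\tau<2z_{\delta_0}$. Under $\mathbb P_0$ the variables $D_i=\ell_i-1$ are independent and centered. Lemmas 2 and 4(d) give
$$\sum_i\mathbb ED_i^2\to\tau^2,\qquad\sum_i\mathbb ED_i^4\to0.$$
Therefore $\sum_iD_i\Rightarrow\tau Z$, while $\sum_iD_i^2\to\tau^2$ and $\max_i|D_i|\to0$ in probability. Expanding the logarithms gives $T\Rightarrow\tau Z-\tau^2/2$. By the Neyman–Pearson lemma,
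$$2\delta'+o(1)\ge\mathbb E_0\min(1,e^T)\to2\bar\Phi(\tau/2)>2\delta_0,$$
which is a contradiction.

**Case $\delta\to0$.** Let $F(a)=\sum_i\psi_a(s_i)$. At the saddle point, $F(\alpha)=\mathcal E$ and $F'(\alpha)=0$. Lemmas 1(b) and 4(a) give $|F''|\le C\mathcal E$. By Lemma 2 and (4), uniformly in $\sigma$ and $b\in[0,1]$,
$$\log\mathbb E_\sigma e^{-bT}=-F(1-b)+o(\mathcal E).$$

Let $\tilde{\mathbb P}_\sigma$ have density proportional to $e^{-\beta T}$ with respect to $\mathbb P_\sigma$. For every small fixed $t>0$,
$$\log\tilde{\mathbb E}_\sigma e^{\pm tT}\le(Ct^2+o(1))\mathcal E.$$
Put $\xi=\eta/4$ and choose $t$ with $Ct<\xi/2$. Since $\mathcal E\to\infty$, Markov's inequality gives $\tilde{\mathbb P}_\sigma(|T|\le\xi\mathcal E)\to1$. Changing measure back, we have uniformly in $\sigma$
$$\mathbb P_\sigma(T\le\xi\mathcal E)\ge e^{-(1+\xi+o(1))\mathcal E}.$$

Split this event according to the decision of the test. For balanced $\sigma$, acceptance has probability at most $\delta'$. The probability of rejecting with $T\le\xi\mathcal E$, averaged over all $\sigma$, is at most $e^{\xi\mathcal E}\delta'$. Therefore
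$$(1-o(1))\,e^{-(1+\xi+o(1))\mathcal E}\le(1+e^{\xi\mathcal E})\,\delta'.$$
This gives $\log(1/\delta)\le(1+\eta/2+o(1))(1-\eta)L$, which contradicts $L\sim\log(1/\delta)$. Letting $\eta\to0$ completes the proof. ∎

### 5.4 Proof of Theorem 3: Fixed Distance

At fixed $\epsilon$, the hardest single alternatives raise the probability of a set of null mass $a_0=(1-\epsilon)/2$. The uniform distribution has exponentially fewer than $2^m$ such sets. We construct a null that has $2^{m-o(m)}$ of them.

In this proof, implicit constants may depend on $\epsilon$. Let $h$ be the binary entropy in nats, and put $\zeta=(\log2-h(a_0))/8>0$. On $[0,1-\epsilon]$, define
$$\rho(a)=\sqrt{a(a+\epsilon)}+\sqrt{(1-a)(1-a-\epsilon)}.$$
This function is strictly concave and symmetric about $a_0$, with maximum $\rho_0=\sqrt{1-\epsilon^2}$. We fix a large integer $k$ and then take $m$ large and odd.

**A test for $U_m$.** We combine Hellinger-type tests against convex sets of alternatives (Le Cam, 1986). For a set $A$ of bins with $a=|A|/m\in(0,1-\epsilon]$, let $f_A$ equal $\sqrt{(a+\epsilon)/a}$ on $A$ and $\sqrt{(1-a-\epsilon)/(1-a)}$ elsewhere. Then $\mathbb E_{U_m}f_A=\rho(a)$. Also, $\mathbb E_p[1/f_A]\le\rho(a)$ whenever $p(A)\ge a+\epsilon$, and every alternative has such a set $A$.

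Given $n=km$ observations $X_j$, reject if $\prod_jf_A(X_j)\ge e^{mh(a)/2}$ for some $A$. By Markov's inequality and $\binom m{am}\le e^{mh(a)}$, both errors are at most
$$m\max_ae^{mh(a)/2}\rho(a)^n\ \le\ \rho_0^{\,n}e^{m(h(a_0)/2+\zeta)}=:\delta.$$
The inequality holds for large $k$ because $a_0$ is the unique maximizer of $\rho$. For large $k$, we also have $\delta=e^{-cm}$ with $c>0$ independent of $m$.

**A harder null.** Let $q$ have one bin of mass $\epsilon$ and $m-1$ light bins of mass $(1-\epsilon)/(m-1)$. Let $A$ range over the sets consisting of exactly half of the light bins. There are at least $2^{m-1}/m$ of them, and each has $q(A)=a_0$.

Let $q_{A,b}$ give mass $b$ to $A$ and be proportional to $q$ on $A$ and on its complement. Then $q_{A,a_0}=q$, and $p_A=q_{A,1-a_0}$ is at distance $\epsilon$ from $q$. Consider any test with $n'\in[km,2km]$ observations, and put
$$J=\log\frac{1+\epsilon}{1-\epsilon},\qquad b=\frac12+\frac{m\log2}{2n'J},\qquad w_A=q_{A,b}.$$

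Let $\hat A$ be the set of light bins whose count exceeds $n'q_i$. Under $w_A$, a light bin has mass at least $q_i/(1-\epsilon)$ if it lies in $A$, and at most $q_i/(1+\epsilon)$ otherwise. By Chebyshev's inequality, it lies in $\hat A\triangle A$ with probability $O(1/k)$. So the event
$$E_A=\Big\{|\hat A\triangle A|\le m/\sqrt k,\quad \big|\#\{j:X_j\in A\}-n'b\big|\le\sqrt{n'}\Big\}$$
has probability at least $1/2$ under $w_A$. Any sample belongs to at most $e^{mh(1/\sqrt k)}$ of these events.

On $E_A$, the likelihood ratio of $q_{A,a}$ to $w_A$ is $\exp(-n'\mathrm{KL}(b\|a)+O(\sqrt{n'}))$ for $a\in\{a_0,1-a_0\}$, where $\mathrm{KL}$ is the binary relative entropy. For these two values, respectively,
$$\mathrm{KL}(b\|a)=-\log\rho_0\pm(b-\tfrac12)J+\mathrm{KL}(b\|\tfrac12).$$
Since $n'\mathrm{KL}(b\|\frac12)=O(m/k)$, the ratios for $q$ and for $p_A$ are respectively at least
$$\rho_0^{\,n'}\,2^{\mp m/2}\,e^{-O(m/k)-o(m)}.$$

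There are two possibilities. For some $A$, the event that $E_A$ occurs and the test accepts may have $w_A$-probability at least $1/4$. In that case, change measure to $p_A$. Otherwise, for every $A$, the event that $E_A$ occurs and the test rejects has $w_A$-probability at least $1/4$. In that case, change measure to $q$, sum over $A$, and divide by the bound on overlaps.

Either way, for large $k$ and then large $m$, one of the errors is at least
$$\rho_0^{\,n'}2^{m/2}e^{-mh(1/\sqrt k)-O(m/k)-o(m)}\ \ge\ \rho_0^{\,n'}2^{m/2}e^{-\zeta m}=\delta\,\rho_0^{\,n'-n}e^{2\zeta m}.$$
For a sufficiently small constant $\kappa>0$, this exceeds $\delta$ at $n'=\lceil(1+\kappa)n\rceil$. Since $n^*(U_m,\epsilon,\delta)\le n$, the theorem follows. ∎

## 6 CONCLUSIONS

For large alphabets and small distances, one formula gives the worst-case sample complexity of identity testing at every confidence level.

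Combining the test of Gupta and Price with Goldreich's reduction uses $9\sqrt6\approx22$ times as many samples for a general null as for the uniform one. Theorem 1 removes this factor and shows that no test can improve on the result. It also covers $\log(1/\delta)\asymp m$, where, to our knowledge, no explicit constant was available even for the uniform null. Theorem 2 gives matching bounds for individual nulls, including at fixed confidence, where Chernoff bounds are not tight.

Two questions remain. Theorem 3 shows that the uniform distribution need not be hardest at fixed $\epsilon$, but it does not identify the hardest null. Nulls that violate (2) are covered by the worst-case bound of Theorem 1, but we have not determined their individual constants.
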